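# On exact relaxations of robust semidefinite programs by change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bliman's semidefinite relaxations certify every matrix polynomial that is positive definite on a box. With three or more parameters, they may miss at every index a polynomial that is only positive semidefinite. We show that a change of variables always removes this obstruction: every matrix polynomial that is positive semidefinite on $[-1,1]^m$ has an exact certificate, without denominators, after composition with a suitable polynomial map of the box *onto* itself. Hence every strictly feasible robust semidefinite program on a box with attained optimum has a reparametrization for which the relaxations converge finitely. The map depends on the data, and we give no upper bound on its degree.

Examples in three parameters mark the limits of the result. The map may be forced to contract a complex curve, and to have degree at least of order $hn^{1/3}$ for $n\times n$ data of degree $2h$. The corresponding statement for a product of three circles is false.

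**Keywords:** robust optimization, semidefinite programming, sums of squares, finite convergence, polynomial images

**AMS subject classifications:** 90C22, 14P10, 11E25

## 1 Introduction

A robust semidefinite program imposes a linear matrix inequality (LMI) for all values of some uncertain parameters. For data polynomial in $\delta\in[-1,1]^m$, Bliman [4] substitutes $\delta=(z+\bar z)/2$, with $z$ on a torus, and eliminates the $z_i$ by the Kalman–Yakubovich–Popov lemma. He obtains a sequence of LMIs that certifies every strict inequality, and whose optimal values tend to the robust optimum. He also observes that other polynomial changes of variables allow one to treat other parameter sets.

At an optimum the inequality is no longer strict, so exactness of a relaxation depends on the semidefinite case. For $m\le2$ certificates still exist, by Scheiderer [23] for scalars and by Dritschel, Klep, McCullough and Volčič [8] for matrices. For $m\ge3$ they need not exist [22]. The known remedies introduce denominators [1, 13], assume optimality conditions at the zeros [16, 19], or add Jacobian equations to the constraints [18].

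Substitutions have also been tried. Reznick [21] showed that the power substitutions $\delta_i\mapsto\delta_i^N$ turn certain nonnegative forms into sums of squares. They do not work for all forms; see also [6]. More generally, Scheiderer [24] showed that no fixed morphism works for all nonnegative polynomials at once.

Here we let the change of variables depend on the data, while keeping the parameter set and the number of parameters unchanged. We prove that this always suffices. If $G\ge0$ on the box, there is a polynomial map $\psi$ of the box onto itself such that

$$G\circ\psi=A^TA+(1-\rho^2)B^TB,$$

where $A,B$ are polynomial matrices and the scalar polynomial $1-\rho^2$ is *strictly* positive on the box. Nothing is assumed about the zeros of $G$. To our knowledge this is new even for scalar polynomials. The difficulty lies in surjectivity, since the points at which $G$ has no local certificate must remain in the image.

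The proof combines a univariate factorization over function fields [10] with resolution of singularities [15]. It also uses approximation by sprays, a technique of Gromov [14] developed in the real setting by Bochnak and Kucharz [5] and by Banecki [2]. The idea of obtaining surjections by approximation appears in [12]. Our result is an existence statement. We have no upper bound on the degree of $\psi$, and we do not know whether $\psi$ can be chosen injective.

Notations are fixed in §2. The main result (Theorem 2) is proved in §3. Its counterpart on $\mathbb R^m$ (Theorem 5) and the lower bounds (Theorem 7) are in §4. Consequences for robust semidefinite programming follow in §5 (Corollaries 8 and 9).

## 2 Notations

We write $\mathbb I=[-1,1]$, and $\partial\mathbb D$ for the unit circle. The transpose and conjugate transpose of $M$ are $M^T$ and $M^H$. The field $\mathbb K$ is either $\mathbb Q$ or $\mathbb R$. A rational function is called *bounded* if it is bounded on the real points where it is defined.

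A *change of variables* is a real polynomial map $\psi$ with $\psi(\mathbb I^m)=\mathbb I^m$. A matrix function on $(\partial\mathbb D)^m$ is a *Hermitian square* if it equals $F(z)^HF(z)$ for a rectangular polynomial matrix $F$.

Let $Z_l(z)$ be the column of the monomials of degree at most $l-1$ in each $z_j$, tensored with $I_n$. A Hermitian $n\times n$ polynomial $P(z,\bar z)$ of degree at most $l-1$ in each $z_j$ and each $\bar z_j$ can be written uniquely as $Z_l^H[P]_lZ_l$.

Let $G$ be a real symmetric matrix polynomial of degree at most $k-1$ in each variable. For $l\ge k$, put

$$\mathcal L_l(G,Q)\overset{\rm def}=\Big[\prod_{i=1}^m\Big(\frac{1+|z_i|^2}2\Big)^{l-k}G(\operatorname{Re}z)+\sum_{i=1}^m(1-|z_i|^2)\,Q_i(z,\bar z)\Big]_l. \tag{1}$$

The unknown $Q_i$ is a Hermitian polynomial with real coefficients. Its degree in each of $z_j,\bar z_j$ is at most $l-1$ for $j<i$, and at most $l-2$ for $j\ge i$.

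The inequality $\mathcal L_l(G,Q)>0$ is LMI (9) of [4]. By [4, Theorem 2], it is solvable for all large $l$ if and only if $G>0$ on $\mathbb I^m$.

## 3 Nonnegativeness of matrix-valued polynomials

We study the non-strict inequality

$$\forall\delta\in\mathbb I^m,\quad G(\delta)\ge0. \tag{2}$$

The following lemma, proved in the Appendix, describes what the non-strict LMIs certify.

**Lemma 1.** *If $\mathcal L_l(G,Q)\ge0$ is solvable, then $G(\operatorname{Re}z)$ is a Hermitian square. Conversely, if $G(\operatorname{Re}z)$ is a Hermitian square, this LMI is solvable for all large $l$.* ■

Our main result is the following.

**Theorem 2.** *Let $G$ be a symmetric matrix polynomial in $m$ variables over $\mathbb K$. The following assertions are equivalent.*

*(i) Inequality (2) holds.*

*(ii) There exist a change of variables $\psi$, polynomial matrices $A,B$ and a scalar polynomial $\rho$, all over $\mathbb K$, such that $|\rho|<1$ on $\mathbb I^m$ and*

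$$G\circ\psi=A^TA+(1-\rho^2)B^TB. \tag{3}$$

*(iii) There exists a change of variables $\psi$ such that $\mathcal L_l(G\circ\psi,Q)\ge0$ is solvable for all large $l$.* ■

Thus rational data have a rational certificate. By composition, the theorem also applies to every parameter set that is a polynomial image of a box, such as a ball or a simplex [11].

*Proof of Theorem 2.* Assume (ii). The polynomial $1-\rho^2$ is positive on the box, so $1-\rho(\operatorname{Re}z)^2$ is a Hermitian square by [4, Theorem 2] and Lemma 1. Hence so is $G(\psi(\operatorname{Re}z))$, and (iii) follows from Lemma 1. Assertion (iii) implies (i) by Lemma 1 and the surjectivity of $\psi$.

The implication (i) ⇒ (ii) takes four steps.

1. The box is covered by polynomial arcs issuing from one point and depending on $m-1$ parameters.
2. The matrix $G$ is factored along these arcs, with coefficients that are bounded rational functions of the parameters.
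3. The parameters are changed so that the coefficients have no poles on the box, and no arc needed for the covering is lost.
4. The remaining denominators are absorbed in the speed along the arcs.

We put $d=m-1$. When $d=0$, the variables $w,v$ below are absent and step 3 is void.

• **1.** Let $T$ be the Chebyshev polynomial of degree 6. It maps $\mathbb I$ into itself, and

$$T(0)=-1,\qquad T(1/2)=1,\qquad T(\sqrt3/2)=-1.$$

For $w\in\mathbb R^d$, put $u_i=2w_i/(1+w_i^2)$ and

$$\Phi(t,w)\overset{\rm def}=\big(T(tu_1),\dots,T(tu_d),T(t)\big).$$

The point $\Phi(0,w)$ does not depend on $w$, and

$$\Phi([0,1]\times\mathbb R^d)\subset\mathbb I^m,\qquad\Phi\big([\tfrac12,\tfrac{\sqrt3}2]\times\mathbb I^d\big)=\mathbb I^m. \tag{4}$$

To see the equality, first choose $t$ to match the last coordinate. Each $tu_i$ can then take any value in $[0,1/2]$.

• **2.** We apply part (b) of the next lemma to $H=G\circ\Phi$.

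**Lemma 3.** *Let $H(t,w)$ be a symmetric matrix polynomial in $t$ whose coefficients lie in $\mathbb K(w)$, are bounded and have no real poles. Assume that $H(0,w)$ is constant.*

*(a) If $H\ge0$ on $\mathbb R\times\mathbb R^d$, then $H=A^TA$.*

*(b) If $H\ge0$ on $[0,1]\times\mathbb R^d$, then $H=A^TA+t(1-t)B^TB$.*

*The matrices $A,B$ can be chosen polynomial in $t$, with bounded coefficients in $\mathbb K(w)$, and with $A(0,w)$ constant.* ■

*Proof.* We use the following theorem of Fernando, Ruiz and Scheiderer [10]. Let $\mathbb F$ be a formally real field. A symmetric matrix over $\mathbb F[y]$ that is positive semidefinite at every point of every real closure of $\mathbb F$ equals $C^TC$ for some matrix $C$ over $\mathbb F[y]$.

Take $\mathbb F=\mathbb K(w)$. By Tarski's transfer principle, our inequalities remain valid over its real closures. This gives the identity in (a).

For (b), set $t=1/(1+y^2)$ and $s=y/(1+y^2)$, so that $s^2=t(1-t)$. For $D\ge\deg_tH$, the theorem gives $(1+y^2)^{2D}H=C^TC$. Here $\deg C\le2D$, because $\mathbb F$ is formally real.

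For $j\le2D$, the function $y^j/(1+y^2)^D$ is a product of $D$ factors taken from $t,s,1-t$. Hence $C/(1+y^2)^D=A(t)+sB(t)$ with $A,B$ over $\mathbb F[t]$. Taking the even part in $y$ gives the identity in (b).

We now normalize $A$. In both cases $A_0=A(0,w)$ satisfies $A_0^TA_0=N$, where $N=H(0,w)$ is a constant positive semidefinite matrix. Its Moore–Penrose inverse can be written $N^+=E^TE$ over $\mathbb K$. For $\mathbb K=\mathbb Q$ this follows by diagonalizing the quadratic form and using the four-square theorem.

The matrix $P=A_0N^+A_0^T$ is symmetric and idempotent. Also $(I-P)A_0=0$, because its Gram matrix is $N-NN^+N=0$. Replace $A$ by

$$\begin{pmatrix}EA_0^TA\\(I-P)A\end{pmatrix}.$$

This preserves $A^TA$, and the value at $t=0$ is now constant.

Finally, the identities bound $A$ and $B$ on $1/4\le t\le3/4$, uniformly for real $w$ outside the poles. Their coefficients are therefore bounded. □

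• **3.** The denominators in Lemma 3 may have real zeros. Multiplying $t$ by such a denominator would collapse some arcs and shorten their neighbours, and the covering (4) could be lost. The next proposition removes these zeros. It is proved after step 4.

**Proposition 4.** *Let $f_1,\dots,f_N\in\mathbb K(w_1,\dots,w_d)$ be bounded. There is a rational map $v\mapsto w(v)$ in $d$ variables over $\mathbb K$, without poles on $\mathbb I^d$, such that $w(\mathbb I^d)\supset\mathbb I^d$ and no $f_j\circ w$ has a pole on $\mathbb I^d$.* ■

The compositions are well-defined rational functions, since the image of $w$ has interior points. Apply the proposition to the $u_i$ and to the coefficients of $A$ and $B$. After the substitution $w=w(v)$, they have a common denominator $q(v)$ with no zero on $\mathbb I^d$.

• **4.** Approximate $0.96/q$ uniformly on $\mathbb I^d$ by a polynomial over $\mathbb K$, and multiply by $q$. This gives a polynomial multiple $r$ of $q$ such that

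$$\sqrt3/2<r(v)^2<1\qquad(v\in\mathbb I^d).$$

For $\delta=(v,\delta_m)$, define

$$\rho=r(v)\delta_m,\qquad\psi=\Phi(\rho^2,w(v)),\qquad\tilde A=A(\rho^2,w(v)),\qquad\tilde B=\rho\,B(\rho^2,w(v)).$$

Every nonconstant rational coefficient is multiplied here by a positive power of $r$. Thus $\psi,\tilde A,\tilde B$ are polynomial. Lemma 3(b) becomes (3), with $\tilde A,\tilde B$ in place of $A,B$.

For each $v\in\mathbb I^d$, as $\delta_m$ runs over $\mathbb I$, the number $\rho^2$ runs over $[0,r(v)^2]$. This interval lies in $[0,1)$ and contains $[1/2,\sqrt3/2]$. Since $w(\mathbb I^d)\supset\mathbb I^d$, (4) gives $\psi(\mathbb I^m)=\mathbb I^m$. □

*Proof of Proposition 4.* We make the $f_j$ regular on a blow-up of affine space, and then cover a compact part of this blow-up by a rational image of the box. All varieties and rational maps are defined over $\mathbb K$.

• **a. Resolution.** By Hironaka's elimination of indeterminacy [15], there is a composition $\pi:Y\to\mathbb A^d$ of blow-ups with smooth centres such that $(1:f_1:\dots:f_N)\circ\pi$ extends to a morphism $Y\to\mathbb P^N$. Blowing up a smooth hypersurface changes nothing, so we may assume that the centres have codimension at least two.

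It follows that $Y(\mathbb R)$ is a connected $d$-dimensional manifold, and that $\pi:Y(\mathbb R)\to\mathbb R^d$ is proper and onto. The functions $f_j\circ\pi$ are bounded on a dense subset of $Y(\mathbb R)$. So the morphism sends $Y(\mathbb R)$ into the first affine chart of $\mathbb P^N$, and each $f_j\circ\pi$ is regular at every real point.

• **b. Charts.** Each $y\in Y(\mathbb R)$ has a Zariski neighbourhood isomorphic to an open subset of $\mathbb A^d$. We recall the argument of [14] and [7], to check that it works over $\mathbb K$.

By induction, it suffices to treat one blow-up of an open subset of $\mathbb A^d$ along a smooth centre $C$ of dimension $e\le d-2$. The claim is clear away from the centre. So let $y$ be given by a point $c\in C(\mathbb R)$ and a real direction $\xi\notin T_cC$.

Choose general linear coordinates $(x,x')\in\mathbb A^{e+1}\times\mathbb A^{d-e-1}$ over $\mathbb K$. The projection $x$ is then finite on the closure of $C$, identifies $c$ with no other point of this closure, and is injective on $T_cC\oplus\mathbb R\xi$. Indeed, its projectivized kernel has dimension $d-e-2$ in $\mathbb P^{d-1}$, and the directions to be avoided form a set of dimension at most $e$.

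Near $c$, the projection is therefore an isomorphism of $C$ onto an open part of a hypersurface $g(x)=0$, smooth at $x(c)$. On $C$, the coordinates $x'$ are rational functions of $x$, regular at $x(c)$. After subtracting these functions from $x'$, the ideal of $C$ near $c$ is $(g,x')$.

Since $dg(\xi)\ne0$, the point $y$ lies in the chart of the blow-up with coordinates $(x,x'/g)$. This chart is open in $\mathbb A^d$.

• **c. Sprays.** The variety $Y$ is closed in a product of $\mathbb A^d$ and a projective space. Removing a quadric without real points leaves an affine open subset $Y_0$ containing $Y(\mathbb R)$. We embed $Y_0$ as a closed subvariety of some $\mathbb A^M$.

Fix $y_0\in Y(\mathbb R)$ and a chart $\alpha$ at $y_0$, as in **b**. Write $\alpha^{-1}=a/b$, with a polynomial vector $a$ and a polynomial $b$ such that $b(\alpha(y_0))\neq0$. Expand in $\eta\in\mathbb A^d$:

$$\frac{a(\alpha(y)+\eta)}{b(\alpha(y))}=y+\sum_{|\gamma|\ge1}a_\gamma(y)\eta^\gamma,\qquad\frac{b(\alpha(y)+\eta)}{b(\alpha(y))}=1+\sum_{|\gamma|\ge1}b_\gamma(y)\eta^\gamma.$$

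The finitely many coefficients are regular at $y_0$. They have a common denominator $h\in\mathbb K[Y_0]$ with $h(y_0)\ne0$. Consequently

$$\sigma_0(y,\eta)\overset{\rm def}=\alpha^{-1}\big(\alpha(y)+h(y)\eta\big)=\frac{y+P(y,\eta)}{1+p(y,\eta)},$$

where $P,p$ are polynomials vanishing for $\eta=0$.

Thus $\sigma_0$ is regular along the whole of $Y_0\times\{0\}$, and $\sigma_0(y,0)=y$. Its values lie in $Y_0$, because $Y_0$ is closed in $\mathbb A^M$. For $y$ near $y_0$, the derivative $\partial_\eta\sigma_0(y,0)$ maps onto $T_yY$.

Let $L\subset Y(\mathbb R)$ be compact. Compose finitely many such maps, each with its own variable $\eta$. We obtain a rational map $\sigma(y,\eta)$, regular along $Y(\mathbb R)\times\{0\}$, such that $\sigma(y,0)=y$ and $\partial_\eta\sigma(y,0)$ is onto for $y$ near $L$.

Restrict $\eta$ to the orthogonal complement of the kernel of this derivative. The inverse function theorem gives $\varepsilon>0$ and a continuous map $\hat\eta$ such that

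$$\sigma\big(y,\hat\eta(y,y')\big)=y'\qquad\big(y\in L,\ y'\in Y(\mathbb R),\ |y-y'|<\varepsilon\big), \tag{5}$$

with $\sigma$ regular at all the points used in (5).

• **d. Approximation.** Every continuous map $\lambda:\mathbb I^d\to Y(\mathbb R)$ is a uniform limit of rational maps $\mathbb I^d\to Y(\mathbb R)$ without poles on $\mathbb I^d$.

To prove this, let $L$ be a compact neighbourhood of $\lambda(\mathbb I^d)$. Put $\lambda_j(v)=\lambda(jv/J)$ for $0\le j\le J$, with $J$ so large that $|\lambda_{j+1}-\lambda_j|<\varepsilon/2$. The constant map $\lambda_0$ can be approximated, because the $\mathbb K$-points are dense in $Y(\mathbb R)$ by **b**.

Suppose that $\mu$ is such a rational map, with values in $L$ and within $\varepsilon/2$ of $\lambda_j$. By (5),

$$\lambda_{j+1}=\sigma\big(\mu,\hat\eta(\mu,\lambda_{j+1})\big).$$

Replace the continuous function $\hat\eta(\mu,\lambda_{j+1})$ by a close polynomial approximation over $\mathbb K$. Since the regular locus of $\sigma$ is open, the result has no pole on $\mathbb I^d$. It is as close to $\lambda_{j+1}$ as we wish. The claim follows by induction on $j$.

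• **e. Covering.** The set $\pi^{-1}(\mathbb I^d)\cap Y(\mathbb R)$ is compact. Cover it by sets $\beta_i(\frac12\mathbb I^d)$, $1\le i\le s$, where the $\beta_i:\mathbb R^d\to Y(\mathbb R)$ are topological charts.

Choose $s$ disjoint closed slabs of $\mathbb I^d$ along the first coordinate, and identify each affinely with $\mathbb I^d$. There is a continuous map $\lambda:\mathbb I^d\to Y(\mathbb R)$ equal to $\beta_i$ on the $i$-th slab. Between two slabs, it contracts one face to $\beta_i(0)$, follows a path to $\beta_{i+1}(0)$, and expands to the next face. The paths exist because $Y(\mathbb R)$ is connected.

Take a close rational approximation $\mu$ of $\lambda$, as in **d**. On the $i$-th slab, $\chi_i=\beta_i^{-1}\circ\mu$ is within $1/2$ of the identity in the maximum norm. For $x\in\frac12\mathbb I^d$, the map $v\mapsto v-\chi_i(v)+x$ sends $\mathbb I^d$ into itself. By Brouwer's theorem it has a fixed point, so $x$ is a value of $\chi_i$.

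Therefore $\mu(\mathbb I^d)$ contains $\pi^{-1}(\mathbb I^d)\cap Y(\mathbb R)$, and the image of $w=\pi\circ\mu$ contains $\mathbb I^d$. By **a**, the function $f_j\circ w=(f_j\circ\pi)\circ\mu$ has no pole on $\mathbb I^d$. □

## 4 Representation results and their limits

On the whole space, the weight in (3) can be dropped.

**Theorem 5.** *A symmetric matrix polynomial $G$ over $\mathbb K$ is positive semidefinite on $\mathbb R^m$ if and only if $G\circ\psi=A^TA$ for a polynomial matrix $A$ and a surjective polynomial map $\psi:\mathbb R^m\to\mathbb R^m$, both over $\mathbb K$.* ■

*Proof.* Sufficiency is clear. For necessity, let $d=m-1$ and $\omega(w)=(2w,1-|w|^2)/(1+|w|^2)$. The lines $\mathbb R\omega(w)$, $w\in\mathbb I^d$, cover $\mathbb R^m$.

Lemma 3(a) gives $G(t\omega(w))=A^TA$ with $A(0,w)$ constant. Apply Proposition 4 to the entries of $\omega$ and the coefficients of $A$. Then substitute $v_i=2\delta_i/(1+\delta_i^2)$, which maps $\mathbb R^d$ onto $\mathbb I^d$. The resulting functions have a common denominator $r(\delta_1,\dots,\delta_d)$ without real zeros.

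With $t=r\delta_m$, both $\psi=t\omega$ and $A$ are polynomial in $\delta$. As $r$ never vanishes on $\mathbb R^d$, the image of $\psi$ contains each of the above lines. □

We now show that the maps in Theorem 2 cannot in general be simple. For $\delta\in\mathbb R^3$, consider the quaternions

$$a=\delta_1+\delta_2\mathbf i,\qquad b=\delta_3+\delta_2\mathbf j.$$

Define a symmetric $8\times8$ matrix $\Gamma(\delta)$, quadratic in $\delta$, by

$$y^T\Gamma(\delta)y\overset{\rm def}=(|a|^2+|b|^2)(|y_1|^2+|y_2|^2)-|\bar ay_1+\bar by_2|^2,\qquad y\in\mathbb H^2\simeq\mathbb R^8. \tag{6}$$

By the Cauchy–Schwarz inequality, $\Gamma\ge0$ on $\mathbb R^3$.

Expression (6) is a restriction of the Study determinant of a $2\times2$ quaternionic matrix; see [17] for a recent use of this quartic. The pair $(a,b)$ homogenizes the one behind the non-free module of Ojanguren and Sridharan [20]. The next proof compares an ideal with its square, as in Benoist's study of bad points [3].

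**Lemma 6.** *Let $\varphi$ be a real-analytic map from a neighbourhood of $\theta_0\in\mathbb R^e$ to $\mathbb R^3$, with $\varphi(\theta_0)=0$. Suppose that $\Gamma\circ\varphi=F^HF$ near $\theta_0$, with $F$ real-analytic and complex-valued. Then the complex zero set of $\varphi$ has codimension at most two at $\theta_0$.* ■

*Proof.* Stacking the real and imaginary parts of $F$, we may assume that $F$ is real.

Represent quaternions by complex $2\times2$ matrices. The columns $(a,b)^T$ and $(y_1,y_2)^T$ become $4\times2$ matrices $X(\delta)$ and $W$. The map $y\mapsto W$ extends to a linear isomorphism $\mathbb C^8\to\mathbb C^{4\times2}$. For $a\ne0$, expression (6) equals $|a|^2|y_2-ba^{-1}y_1|^2$. Schur's formula therefore gives the polynomial identity

$$y^T\Gamma(\delta)y=\det\big(X(\delta)\ \ W\big). \tag{7}$$

The matrix $X(\delta)$ has rank two for every *complex* $\delta\ne0$. This is clear if $\delta_2=0$. If $\delta_2\ne0$, a kernel vector would be a common eigenvector of the matrices $\mathbf i$ and $\mathbf j$. None exists, since they are invertible and anticommute.

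Let $\mathcal O$ be the ring of holomorphic germs at $\theta_0$. Let $\mathfrak a$ be the ideal generated by the $2\times2$ minors of $X\circ\varphi$. Its zero set is that of $\varphi$. By Laplace expansion of (7), the entries of $\Gamma\circ\varphi$ also generate $\mathfrak a$.

Suppose that the zero set has codimension three, the largest possible value. The ideal $\mathfrak a$ then has grade three, so the Buchsbaum–Rim complex of $(X\circ\varphi)^T:\mathcal O^4\to\mathcal O^2$ is exact [9, Theorem A2.10]. In particular, the kernel of this map is generated by the Cramer relations, whose nonzero entries are $2\times2$ minors up to sign. Thus every row $\ell$ over $\mathcal O$ with $\ell\,(X\circ\varphi)=0$ has its entries in $\mathfrak a$.

At real points, (6) vanishes for $y=(aq,bq)$, $q\in\mathbb H$. Hence $F$ annihilates these vectors. Regard a row of $F$ as a linear form $\ell_1W_1+\ell_2W_2$ in the two columns of $W$. By complex linearity, it vanishes for $W=(X\circ\varphi)C$, for every $C\in\mathbb C^{2\times2}$. So $\ell_1$ and $\ell_2$ both annihilate $X\circ\varphi$.

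All entries of $F$ therefore lie in $\mathfrak a$, and $\Gamma\circ\varphi=F^TF$ gives $\mathfrak a=\mathfrak a^2$. Since $\mathfrak a$ is a nonzero proper ideal, this contradicts Nakayama's lemma. □

Call a change of variables $\psi$ *adapted* to $G$ if $G(\psi(\operatorname{Re}z))$ is a Hermitian square. By Theorem 2, every $G$ satisfying (2) has one.

**Theorem 7.** *Let $m=3$.*

*(i) If $\psi$ is adapted to $\Gamma$, then $\psi^{-1}(0)\subset\mathbb C^3$ contains a curve. In particular, no coordinatewise change of variables is adapted to $\Gamma$.*

*(ii) Given countably many changes of variables, for almost every $c\in\mathbb I^3$ none of them is adapted to $\Gamma(\delta-c)$.*

*(iii) For all positive integers $s,h$, there is a matrix polynomial $G\ge0$ of size $n=8s^3$ and total degree $2h$ such that every adapted change of variables has total degree at least*

$$\frac{hs}{\sqrt3}=\frac{h\,n^{1/3}}{2\sqrt3}.$$

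*(iv) For no $e$ is there a surjection $\varphi:(\partial\mathbb D)^e\to(\partial\mathbb D)^3$, polynomial in $z,\bar z$, such that $\Gamma(\operatorname{Im}\varphi)$ is a Hermitian square.* ■

Assertion (ii) is a form of the translation argument of [24]. In (i), by contrast, one fixed polynomial resists every map with finite complex fibres. Assertion (iv) separates boxes from products of circles, which behave alike for strict inequalities [4].

*Proof.* (i) By surjectivity, $\psi(\cos\theta_0)=0$ for some $\theta_0\in\mathbb R^3$, the cosine being taken coordinatewise. By Lemma 6, $\theta_0$ is not an isolated complex zero of $\psi(\cos\theta)$. The cosine has discrete fibres, so the algebraic set $\psi^{-1}(0)$ is infinite.

(ii) By Sard's theorem, almost every $c$ is a regular value of all the real maps $\theta\mapsto\psi(\cos\theta)$ concerned. It has a real preimage under each of them, where the complex fibre has codimension three. Lemma 6 applies.

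(iii) Choose polynomials $P_1,\dots,P_s$ of degree $h$ whose roots form a set $R\subset\mathbb I$ of $S=hs$ distinct numbers. Put

$$G(\delta)=\bigoplus_{\alpha\in\{1,\dots,s\}^3}\Gamma\big(P_{\alpha_1}(\delta_1),P_{\alpha_2}(\delta_2),P_{\alpha_3}(\delta_3)\big).$$

Let $\psi$ be adapted to $G$, of total degree $D$. It is then adapted to each block. As in (i), the complex fibre of $\psi$ over each of the $S^3$ points of $R^3$ contains a curve.

These curves lie in the zero set of the Jacobian determinant $J$ of $\psi$. The polynomial $J$ has degree at most $3D$, and is nonzero because $\psi$ maps onto the box. Choose a complex affine plane that meets all the curves and is not contained in $\{J=0\}$. It cuts out a plane curve of degree at most $3D$ whose image under $\psi$ contains $R^3$.

Consider an irreducible component of this plane curve, of degree $\nu$. If $\psi$ is constant on it, it accounts for at most one point of $R^3$. Otherwise some coordinate $\psi_i$ is nonconstant on it. By Bézout's theorem, $\psi_i$ takes each value in $R$ at no more than $\nu D$ of its points. In both cases, the component accounts for at most $\nu DS$ points of $R^3$. Summing over the components gives $S^3\le3D^2S$, which is the stated bound.

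(iv) Each component $\varphi_i$ is a Laurent polynomial with $\varphi_i\bar\varphi_i=1$ on the torus. It is therefore a unit of the ring of Laurent polynomials, that is, a constant times a monomial. In angular coordinates, $\varphi$ is affine with an integer matrix, which has rank three because $\varphi$ is onto. At a preimage of $(1,1,1)$, the map $\operatorname{Im}\varphi$ vanishes and is a submersion. Lemma 6 applies. □

## 5 Robust semidefinite programming

Let $G(x,\delta)$ be a symmetric matrix and $g(x,\delta)$ a scalar, both affine in $x\in\mathbb R^p$ and polynomial in $\delta$. As in [4, Corollary 7], let

$$\gamma_\infty\overset{\rm def}=\inf\{\gamma:\ \exists x,\ \forall\delta\in\mathbb I^m,\ G(x,\delta)>0,\ g(x,\delta)<\gamma\}.$$

A change of variables $\psi$ alters neither the feasible set nor $\gamma_\infty$. Let $\gamma_l(\psi)$ be the infimum of the $\gamma$ for which

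$$\mathcal L_l\big(G(x,\psi(\cdot)),Q\big)>0,\qquad\mathcal L_l\big(\gamma-g(x,\psi(\cdot)),q\big)>0 \tag{8}$$

are solvable in $x,Q,q$. For $l\ge2$ this is the bound of [4] for the reparametrized data; see the end of the Appendix. In particular $\gamma_l(\psi)\ge\gamma_\infty$.

**Corollary 8.** *Assume that $\gamma_\infty$ is finite, so that the program is strictly feasible. Assume also that the optimum is attained, in the sense that some $x^*$ satisfies $G(x^*,\delta)\ge0$ and $g(x^*,\delta)\le\gamma_\infty$ on $\mathbb I^m$. Then there is a change of variables $\psi$ such that $\gamma_l(\psi)=\gamma_\infty$ for all large $l$.* ■

*Proof.* Apply Theorem 2 to the block-diagonal matrix $G(x^*,\cdot)\oplus(\gamma_\infty-g(x^*,\cdot))$. The resulting $\psi$ is adapted to both blocks. By Lemma 1, the non-strict version of (8) is solvable at $(x^*,\gamma_\infty)$ for all large $l$.

By [4, Theorem 2], for all large $l$ the system (8) is also solvable at a fixed strictly feasible pair $(x^0,\gamma^0)$. Convex combinations of the two solutions satisfy (8), with $\gamma$ arbitrarily close to $\gamma_\infty$. □

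The last result shows that the choice of $\psi$ matters even with a single decision variable.

**Corollary 9.** *Let $m=3$, $G(x,\delta)=\Gamma(\delta)+xI_8$ and $g(x,\delta)=x$, so that $\gamma_\infty=0$. Some change of variables gives $\gamma_l(\psi)=0$ for all large $l$. Every change of variables with finite complex fibres, including the identity, gives $\gamma_l(\psi)>0$ for all $l$.* ■

*Proof.* The first assertion follows from Corollary 8.

Suppose that $\gamma_l(\psi)=0$. There are then $x_j\to0$ such that

$$\Gamma(\psi(\operatorname{Re}z))+x_jI_8=F_j^HF_j$$

on the torus, where $F_j$ has $8l^3$ rows and degree at most $l-1$ in each variable. By Parseval's identity, the coefficients of the $F_j$ are bounded. Passing to a convergent subsequence shows that $\psi$ is adapted to $\Gamma$. By Theorem 7(i), it has an infinite complex fibre. □

## A Appendix

*Proof of Lemma 1.* If $\mathcal L_l(G,Q)\ge0$, then (1) shows that $F=\mathcal L_l(G,Q)^{1/2}Z_l$ satisfies $F^HF=G(\operatorname{Re}z)$ on the torus.

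Conversely, let $G(\operatorname{Re}z)=F^HF$ on the torus. Take any $l\ge k+1$ such that $F$ has degree at most $l-2$ in each variable.

In the polynomial $F^HF-G(\operatorname{Re}z)$, replace each factor $z_i\bar z_i$ by 1, one at a time. Each replacement changes the polynomial by a multiple of $1-|z_i|^2$ and increases no degree. The remaining monomials are linearly independent on the torus, so the remainder is zero. Hence

$$F^HF-G(\operatorname{Re}z)=\sum_i(1-|z_i|^2)Q_i',$$

with $Q_i'$ of degree at most $l-2$ in each of $z_j,\bar z_j$.

Next, put $b_i=((1+|z_i|^2)/2)^{l-k}$. Then

$$\Big(\prod_ib_i-1\Big)G(\operatorname{Re}z)=\sum_i(1-|z_i|^2)Q_i'',\qquad Q_i''=\frac{b_i-1}{1-|z_i|^2}\prod_{j<i}b_j\;G(\operatorname{Re}z). \tag{9}$$

The degree of $Q_i''$ in each of $z_j,\bar z_j$ is at most $l-1$ for $j<i$, at most $l-2$ for $j=i$, and at most $k-1\le l-2$ for $j>i$.

Let $Q_i$ be the Hermitian part of $Q_i'-Q_i''$. It has the degrees allowed in (1), and $\mathcal L_l(G,Q)=[F^HF]_l\ge0$. Since $G$ is real, taking the real parts of the coefficients of the $Q_i$ preserves this inequality. □

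In [4], the constant $\gamma$ in (8) carries the exponent $l-1$ in place of $l-k$. For $l\ge2$, identity (9), applied to a constant with either exponent, shows that the multipliers absorb the difference. The two conventions therefore give the same bounds.

## References

[1] E. Artin (1927). Über die Zerlegung definiter Funktionen in Quadrate, *Abh. Math. Sem. Univ. Hamburg* **5**, 100–115

[2] J. Banecki (2024). Relative Stone–Weierstrass theorem for mappings between varieties with applications to real algebraic cycles, preprint

[3] O. Benoist (2021). On the bad points of positive semidefinite polynomials, arXiv:2103.16134

[4] P.-A. Bliman (2004). On robust semidefinite programming, manuscript, INRIA

[5] J. Bochnak, W. Kucharz (2022). On approximation of maps into real algebraic homogeneous spaces, *J. Math. Pures Appl.* **161**, 111–134

[6] M. Bodirsky, M. Kummer, A. Thom (2022). Spectrahedral shadows and completely positive maps on real closed fields, preprint

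[7] F. Bogomolov, C. Böhning (2014). On uniformly rational varieties, in *Topology, Geometry, Integrable Systems, and Mathematical Physics*, Amer. Math. Soc.

[8] M.A. Dritschel, I. Klep, S. McCullough, J. Volčič (2026). Addendum to "Factoring non-negative operator valued trigonometric polynomials in two variables", arXiv:2608.23073

[9] D. Eisenbud (1995). *Commutative Algebra with a View Toward Algebraic Geometry*, Springer

[10] J.F. Fernando, J.M. Ruiz, C. Scheiderer (2006). Sums of squares of linear forms, *Math. Res. Lett.* **13**, 947–956

[11] J.F. Fernando, C. Ueno (2024). On polynomial images of a closed ball, arXiv:2401.12579

[12] F. Forstnerič (2017). Surjective holomorphic maps onto Oka manifolds, in *Complex and Symplectic Geometry*, Springer

[13] D. Gondard, P. Ribenboim (1974). Le 17e problème de Hilbert pour les matrices, *Bull. Sci. Math.* **98**, 49–56

[14] M. Gromov (1989). Oka's principle for holomorphic sections of elliptic bundles, *J. Amer. Math. Soc.* **2**, 851–897

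[15] H. Hironaka (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero I, II, *Ann. of Math.* **79**, 109–326

[16] L. Huang, J. Nie, Y.-X. Yuan (2023). Finite convergence of Moment-SOS relaxations with non-real radical ideals, arXiv:2309.15398

[17] H.L.B. Ng, J. Saunderson (2025). Non-negative polynomials without hyperbolic certificates of non-negativity, arXiv:2508.04027

[18] J. Nie (2013). An exact Jacobian SDP relaxation for polynomial optimization, *Math. Program.* **137**, 225–255

[19] J. Nie (2014). Optimality conditions and finite convergence of Lasserre's hierarchy, *Math. Program.* **146**, 97–121

[20] M. Ojanguren, R. Sridharan (1971). Cancellation of Azumaya algebras, *J. Algebra* **18**, 501–505

[21] B. Reznick (1989). Forms derived from the arithmetic-geometric inequality, *Math. Ann.* **283**, 431–464

[22] C. Scheiderer (2000). Sums of squares of regular functions on real algebraic varieties, *Trans. Amer. Math. Soc.* **352**, 1039–1069

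[23] C. Scheiderer (2006). Sums of squares on real algebraic surfaces, *Manuscripta Math.* **119**, 395–410

[24] C. Scheiderer (2018). Spectrahedral shadows, *SIAM J. Appl. Algebra Geom.* **2**, 26–44
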